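# Minimizing the makespan in nested concurrent open shops: a conditional log³ threshold for quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study makespan minimization when concurrent open shop jobs are composed in series and in parallel. Equivalently, $N$ operations with dedicated machines are subject to series-parallel precedence constraints. Assuming that NP has no randomized quasi-polynomial-time algorithms, we show that this problem is inapproximable within a factor of $(\log N)^{3-\epsilon}$ for any $\epsilon>0$, and within $(\log N)^{2-\epsilon}$ when all processing times are 1. To our knowledge, no exponent above 1 was known, even for unrelated machines and arbitrary precedence constraints. In addition, we show that a randomized quasi-polynomial-time algorithm attains both exponents. Finally, when each job is a sequence of concurrent stages, the exponents are 2 and 1 under the same assumption, and they are attained in randomized polynomial time.

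## 1 Introduction

The following model extends the concurrent open shop to work that passes through several rounds. There is a set of machines and a set of $N$ operations. Operation $v$ must be processed without interruption for $p_v\in\mathbb Z_{>0}$ time units on a prescribed machine, and each machine handles one operation at a time. If $u\prec v$ in a given partial order, then $v$ cannot start before $u$ is completed. The objective is to minimize the makespan.

A *stage* is a set of unordered operations on distinct machines; in a concurrent open shop, each job is one stage. The *parallel composition* of several instances is their union. Their *series composition* also requires each instance to be completed before the next one starts. In both cases the instances may share machines. We call any instance built from stages by these two rules a *nested concurrent open shop*. A *concurrent job shop* is the special case of a parallel composition of jobs, each of which is a series composition of stages.

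These models describe orders that are split into components and reassembled repeatedly, as well as fork-join programs whose tasks are tied to particular servers. A concurrent job shop with one operation per stage is a classical job shop. Both models are special cases of unique-machine precedence scheduling [6], and therefore of $R\,|\,\mathrm{prec}\,|\,C_{\max}$.

With one stage per job, the makespan is trivial to minimize, and attention has centered on the sum of weighted completion times. Mastrolilli et al. [17] gave a combinatorial 2-approximation algorithm for that objective. They also proved inapproximability results by turning each hyperedge of a hypergraph into a machine. The factor 2 was later shown to be optimal by Bansal and Khot [2] under the Unique Games Conjecture, and by Sachdeva and Saket [20] under $\mathrm P\ne\mathrm{NP}$.

With several stages, a wide gap has remained. Shmoys et al. [22] gave a polylogarithmic approximation algorithm for job shops, and Goldberg et al. [9] improved its guarantee to $O((\log N/\log\log N)^2)$. Kumar et al. [14] obtained polylogarithmic guarantees for forests on unrelated machines. On the other side, Mastrolilli and Svensson [18] proved that job shops are inapproximable within $(\log N)^{1-\epsilon}$, unless NP has randomized quasi-polynomial-time algorithms. Davies et al. [6] noted that this bound carries over to unique-machine precedence scheduling, and asked about unit processing times. Guruswami et al. [11] recently proved inapproximability results for that case. We know of no earlier bound with exponent greater than 1 for any of these problems.

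We determine the exponent for both of our models. The lower bounds in the table hold for every $\epsilon>0$ against randomized quasi-polynomial-time algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$. The algorithms are randomized.

| Model | Processing times | Lower bound | Guarantee | Running time |
|---|---|---|---|---|
| Nested | arbitrary | $(\log N)^{3-\epsilon}$ | $O(\log^3N/\log\log N)$ | quasi-polynomial |
| Nested | unit | $(\log N)^{2-\epsilon}$ | $O(\log^2N)$ | quasi-polynomial |
| Concurrent job shop | arbitrary | $(\log N)^{2-\epsilon}$ | $O((\log N/\log\log N)^2)$ | polynomial |
| Concurrent job shop | unit | $(\log N)^{1-\epsilon}$ | $O(\log N/\log\log N)$ | polynomial |

Section 2 presents a linear programming relaxation, and Section 3 gives the algorithms. These two sections adapt known techniques and show that the exponents are correct. Section 4 contains our main result, the lower bounds. Its central construction is a recursive instance in which, for an unsatisfiable input, the work available to a random machine at any moment behaves like a critical branching process. The depth of this process and its upper tail each contribute a logarithmic factor. The ban on preemption contributes the third.

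## 2 Linear programming relaxations

### 2.1 Completion time variables

The analysis in [17] rests on the parallel inequalities

$$\sum_{v\in S}p_vC_v\ \ge\ \frac12\sum_{v\in S}p_v^2+\frac12\Big(\sum_{v\in S}p_v\Big)^2,$$

which hold for the completion times of any set $S$ of operations on one machine. Adding $C_v\ge C_u+p_v$ for all $u\prec v$ gives a relaxation of our problem, but a weak one.

**Example 2.1.** Compose $s$ groups in series, where group $i$ consists of $s$ unordered unit operations on machine $i$. The optimal makespan is $s^2=N$. Setting $C_v=(s-1)/2+i$ on group $i$ satisfies all of the inequalities above, so the gap is $\Omega(\sqrt N)$.

### 2.2 Conditional variables

A stronger relaxation imposes the machine capacities again after conditioning on partial schedules. We follow the approach to rounding on trees of Garg et al. [8], in the form developed for packing constraints in [1, 10, 16].

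Here we allow unrelated machines: operation $v$ takes time $p_{iv}\in\mathbb Z_{>0}\cup\{\infty\}$ on machine $i$, and $N$ also bounds the number of machines. A *pseudo-schedule* with horizon $H$ gives each operation a machine and an integer start time, respects the precedence constraints, and ends by time $H$. Operations may overlap on a machine. A *slot* is a machine together with an interval $(t-1,t]$, for an integer $t$. The *contention* is the largest number of operations that occupy one slot.

Fix an integer $H\le 2N$. Draw the precedence order as a two-terminal series-parallel network whose arcs are the operations, and subdivide each arc by a vertex representing its operation. We label each original vertex with a time in $\{0,\dots,H\}$, and each operation with a machine and a start time. Each edge carries one condition: an operation starts no earlier than the time of its tail, or ends no later than the time of its head. The labelings that meet all conditions describe exactly the pseudo-schedules.

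This graph has treewidth at most 2. By Bodlaender and Hagerup [4], we can find in polynomial time a rooted tree decomposition with bags of constant size and height $h=O(\log N)$. Each operation is *owned* by the highest node whose bag contains it.

A *state* at a node $b$ labels all vertices in the bags from the root to $b$, and meets all conditions among these vertices. There are $N^{O(\log N)}$ states. For a state $\phi$ at $b$, write $\psi\sqsupseteq\phi$ if $\psi$ is a state at $b$ or at a descendant of $b$ that agrees with $\phi$. Let $a_e(\phi)$ be the number of operations owned by $b$ that occupy slot $e$ under $\phi$. Consider the following system in nonnegative variables $x_\phi$:

$$\sum_{\phi\text{ at the root}}x_\phi=1,\tag{1a}$$

$$\sum_{\psi\text{ at }c:\ \psi\sqsupseteq\phi}x_\psi=x_\phi\quad\text{for all states }\phi\text{ and children }c\text{ of the node of }\phi,\tag{1b}$$

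$$\sum_{\psi\sqsupseteq\phi}a_e(\psi)\,x_\psi\le x_\phi\quad\text{for all states }\phi\text{ and slots }e.\tag{1c}$$

A feasible schedule with makespan at most $H$ may be assumed to have integer start times, and it then yields a 0-1 solution. The converse holds up to the following loss.

**Lemma 2.2.** *From a solution to (1a)–(1c), we can sample a pseudo-schedule with horizon $H$ whose contention is $O(\log^2N)$ with probability at least $1/2$.*

*Proof.* Choose a state $\phi$ at the root with probability $x_\phi$. Once $\phi$ is chosen at a node, choose independently at each child a state $\psi\sqsupseteq\phi$ with probability $x_\psi/x_\phi$. The bags containing a vertex form a subtree, so each vertex receives one label. Every edge lies in a bag, so we obtain a pseudo-schedule.

Fix a slot $e$. Conditional on choosing $\phi$ at $b$, let $Y_\phi$ count the operations that occupy $e$ and are owned by nodes in the subtree of $b$. By (1c), $\mu_\phi:=\mathbb E Y_\phi\le1$. Put $\theta=\kappa_0=1/(h+1)$ and $\kappa_{j+1}=\exp(\kappa_j)-1$. We claim that

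$$\mathbb E\exp(\theta Y_\phi)\le\exp(\kappa_j\mu_\phi)$$

whenever $b$ has height at most $j$.

At a leaf, $Y_\phi$ is constant and the claim holds. For the inductive step, let $\psi$ be the random state at a child of $b$. Since $0\le\mu_\psi\le1$, convexity gives

$$\mathbb E_\psi\exp(\kappa_j\mu_\psi)\le1+\kappa_{j+1}\mathbb E_\psi\mu_\psi\le\exp(\kappa_{j+1}\mathbb E_\psi\mu_\psi).$$

Multiplying over the children, and using $\theta\le\kappa_{j+1}$ for the operations owned by $b$, proves the claim.

For $0<\kappa<1$ we have $\exp(\kappa)-1\le\kappa/(1-\kappa)$. Hence $1/\kappa_{j+1}\ge1/\kappa_j-1$ for $j<h$, and so $\kappa_h\le1$. By Markov's inequality, slot $e$ holds more than $(h+1)(1+\ln(4N^2))$ operations with probability at most $1/(4N^2)$. There are at most $2N^2$ slots. ∎

## 3 Approximation algorithms

We first show how to remove contention. Bounds of the following kind originate in the job shop algorithms of [9, 22].

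**Lemma 3.1.** *Let $c\ge2$ be an integer. A pseudo-schedule with horizon $H=N^{O(1)}$, contention at most $c$, and largest processing time $p_{\max}$ can be converted in polynomial time into a feasible schedule with makespan at most $3cH(1+\log_cp_{\max})$.*

*Proof.* An operation of length $p$ has *level* $j$ if $c^j\le p<c^{j+1}$. Its interval $(S,S+p]$ contains at least $p/(2c^j)$ multiples of $c^j$. Spread its length evenly over these points. For a fixed machine and level, each point receives at most $2c^j$ from each of at most $c$ operations.

The rounding theorem of Lenstra et al. [15] converts a fractional assignment into an integral one on its support, and adds at most one largest item to each load. Thus we can assign each operation to one of its points so that, on each machine, each point receives at most $3c^{j+1}$ units of level $j$.

The operations with a common level and point form a *batch*. If $u\prec v$, then the point of $u$ is strictly smaller than that of $v$. We may therefore process the batches one after another, in nondecreasing order of their points. Level $j$ has at most $H/c^j$ batches, and each takes time at most $3c^{j+1}$. ∎

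**Algorithm 3.2.** Approximation algorithm for nested concurrent open shops

*Input:* an instance, and an integer $C$ with $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$.
*Output:* a feasible schedule.

1. If all finite processing times are 1, set $H\leftarrow C$. Otherwise, take $C/N$ as the unit of time, round all processing times up to integers, and set $H\leftarrow2N$.
2. Solve (1a)–(1c), and sample a pseudo-schedule by Lemma 2.2.
3. Apply Lemma 3.1 with $c=\Theta(\log^2N)$.

**Theorem 3.3.**

*(a) Nested concurrent open shops have a randomized quasi-polynomial-time algorithm with guarantee $O(\log^3N/\log\log N)$, and $O(\log^2N)$ for unit processing times. The same holds for series-parallel precedence constraints on at most $N$ unrelated machines.*

*(b) Concurrent job shops have a randomized polynomial-time algorithm with guarantee $O((\log N/\log\log N)^2)$, and $O(\log N/\log\log N)$ for unit processing times.*

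*Proof.* We begin with (a). Keep the machine assignment and the machine sequences of an optimal schedule. A critical path has at most $N$ operations, so the rounding in Step 1 adds at most $N$ to the makespan. Hence (1a)–(1c) is feasible, and Lemmas 2.2 and 3.1 give both guarantees with probability at least $1/2$. To supply $C$, try all powers of two up to twice the sum of the operations' shortest processing times, and keep the best schedule found.

For (b), we use random delays as in [22]. The *length* of a job is the sum, over its stages, of the largest processing time in the stage. Let $C\le\mathrm{OPT}$ be the maximum of all job lengths and machine loads, and apply Step 1. All job lengths and machine loads are now at most $H$. Start each job at an independent uniform time in $\{0,\dots,H-1\}$, and run its stages without waiting.

This gives a pseudo-schedule with horizon $2H$. Each job puts at most one operation in a given slot, and the expected total is at most 1. So the slot holds $c$ or more operations with probability at most $1/c!$. There are at most $4N^2$ slots. Choose $c=\Theta(\log N/\log\log N)$ with $c!\ge8N^2$, and apply Lemma 3.1.

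In both parts, repetition increases the success probability. ∎

## 4 Hardness of approximation

We now show that the four exponents in Theorem 3.3 are optimal under our complexity assumption. We use two results on graph coloring.

**Theorem 4.1** (Petrank [19]). *There is a constant $\delta\in(0,1/3)$ such that it is NP-hard to decide whether (i) a graph is 3-colorable, or (ii) every assignment of three colors leaves at least a $3\delta$ fraction of its edges monochromatic.*

**Theorem 4.2** (Khot [13]; see [18] for the formulation with independent sets). *For every $\eta>0$, there are integers $K\ge2$ and $t$ with $K\le2^{\eta t}$ such that it is NP-hard to decide whether (i) a graph is $K$-colorable, or (ii) every independent set contains at most a $2^{-t}$ fraction of its vertices.*

Our main result is the following.

**Theorem 4.3.** *Let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$, no randomized quasi-polynomial-time algorithm approximates the minimum makespan within a factor of*

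*(a) $(\log N)^{3-\epsilon}$ in nested concurrent open shops;*

*(b) $(\log N)^{2-\epsilon}$ in nested concurrent open shops with unit processing times;*

*(c) $(\log N)^{2-\epsilon}$ in concurrent job shops;*

*(d) $(\log N)^{1-\epsilon}$ in concurrent job shops with unit processing times.*

Section 4.1 reduces the analysis of a schedule to a statement about one moment in time. Sections 4.2 and 4.3 give the constructions for (b) and (d). Section 4.4 adds one logarithmic factor to either construction, and Section 4.5 sets the parameters.

### 4.1 Templates

A *template* $\Gamma$ consists of

- a finite partially ordered set $P$;
- weights $w_a\ge0$ for $a\in P$, such that every antichain has weight at most 1 and the total weight $T$ is a positive integer;
- a family $\mathcal M$ of nonempty subsets of $P$, called *machines*, that includes all singletons.

Its size is $|\Gamma|=|P|+|\mathcal M|$. The template is *fast* if there is a map $\sigma:P\to\{1,\dots,3T\}$ that is injective on every machine and satisfies $\sigma(a)<\sigma(b)$ whenever $a\prec b$.

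A *rate vector* is a vector $y\in\mathbb R_{\ge0}^P$ whose support is an antichain. It is *feasible* if $y(i):=\sum_{a\in i}y_a\le1$ for all $i\in\mathcal M$. For a positive integer $g$, the template is *$g$-slow* if every feasible rate vector satisfies

$$\sum_{a\in P}w_ay_a\le1/g.$$

We turn a template into an instance by the hypergraph encoding of [17]. In the instance $I(\Gamma,\ell)$, each $a\in P$ is replaced by $\ell$ stages in series. Each of these stages has a unit operation on every machine that contains $a$. If $P$ is series-parallel, this is a nested concurrent open shop. If $P$ is a disjoint union of chains, it is a concurrent job shop.

Give each stage of $a$ the weight $w_a$. The stages have total weight $\ell T$, and pairwise incomparable stages have total weight at most 1.

**Lemma 4.4.**

*(a) If $\Gamma$ is fast, then $I(\Gamma,\ell)$ has a schedule with makespan at most $3\ell T$.*

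*(b) Suppose that $\Gamma$ is $g$-slow and $\ell\ge8|P|$. Let $X$ be a set of stages with weight at least $\ell T/2$. In every feasible schedule, even a preemptive one, the set of times at which some operation of $X$ is processed has measure at least $g\ell T/4$.*

*Proof.* For (a), run the stages of $a$ consecutively in the $\sigma(a)$-th interval of length $\ell$.

For (b), define the *span* of a stage or an element of $P$ as the interval from the first start to the last completion of its operations. The spans of the elements have at most $2|P|$ endpoints. Stages whose spans contain a given endpoint in their interiors are pairwise incomparable. Over all endpoints, such stages therefore have weight at most $2|P|$.

The span of every other stage lies in an interval $J$ between consecutive endpoints. Let $b_J$ be the amount of time in $J$ during which some operation of $X$ is processed. Let $z_a$ count the stages of $a$ in $X$ whose spans lie in $J$. If $z_a>0$, then the span of $a$ contains $J$, so the support of $z$ is an antichain. Each machine $i$ processes $z(i)$ unit operations of these stages during $J$, so $z(i)\le b_J$.

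If $b_J>0$, then $z/b_J$ is a feasible rate vector; otherwise $z=0$. In either case $\sum_aw_az_a\le b_J/g$. Summing over $J$ yields

$$\frac{\ell T}2\le2|P|+\frac1g\sum_Jb_J.$$

Since $2|P|\le\ell T/4$, the claim follows. ∎

### 4.2 A nested template

The next construction has depth $D$ and size exponential in $D$, but its gap is of order $D^2$. Halperin and Krauthgamer [12] obtained a squared logarithm for the group Steiner tree problem by recursive composition followed by random sampling, and we use the same two steps. Pipelining the classes of a hidden partition through successive layers is also used in [3].

Take a graph from Theorem 4.1 with $n_0$ vertices, none of them isolated. Extend each edge to a triangle by adding a new vertex. Let $U$ be the resulting vertex set, and $\mathcal T$ the set of these triangles. In case (i), some coloring $U\to\{0,1,2\}$ gives every triangle all three colors. In case (ii), under every coloring, at least a $3\delta$ fraction of the triangles miss a color.

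Let $D$ be a large even integer, and let $k=3D$. The order $P_0$ has one element. To form $P_j$, take copies $(u,s)$ of $P_{j-1}$ for all $u\in U$ and $s\in\{1,\dots,k\}$. For each $u$, compose $(u,1),\dots,(u,k)$ in series, and then compose these $|U|$ sequences in parallel. Let $P=P_D$.

We define a *random machine* recursively. In $P_0$, it consists of the single element. In $P_j$, choose a triangle $\tau\in\mathcal T$ and a residue $\rho$ modulo 3, uniformly and independently. *Select* the $k$ copies $(u,s)$ with $u\in\tau$ and $s\equiv\rho$, and take the union of independent random machines in these copies.

The probability $\pi_u$ of selecting $(u,s)$ is one third of the fraction of triangles that contain $u$. Thus

$$\sum_{u\in U}\pi_u=1,\qquad\pi_u\ge\frac1{3|\mathcal T|}.$$

Let $w_a$ be the probability that a random machine of $P$ contains $a$. Every random machine has $k^D$ elements, so $T=k^D$. An antichain of $P_j$ meets at most one copy $(u,s)$ for each $u$. By induction, every antichain has weight at most 1.

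**Lemma 4.5.** *In case (i), the template is fast for any family $\mathcal M$ consisting of the singletons and of outcomes of the random machine.*

*Proof.* Let $\chi:U\to\{0,1,2\}$ give every triangle all three colors. We map $P_j$ into $(k+2)^j$ positions by induction. Divide these positions into $k+2$ consecutive blocks of equal length, and map copy $(u,s)$ into block $s+\chi(u)$. This respects the order.

The copies selected by one machine have the same residue $s \bmod 3$, and their three vertices have different colors. They therefore lie in different blocks, and the map is injective on the machine by induction. Finally, $(k+2)^D\le e^{2/3}k^D\le3T$. ∎

For case (ii), we need the function

$$f(z)=\ln\big(\delta+(1-\delta)e^{z/(1-\delta)}\big).$$

It satisfies $f(0)=0$, $f'(0)=1$ and $f''>0$. Hence there is a constant $\gamma\in(0,1]$, depending only on $\delta$, such that

$$f(z)\ge z+\gamma\min\{z^2,z\}\quad\text{for all }z\ge0.\tag{2}$$

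On $[0,1]$, this follows from Taylor's theorem. For $z\ge1$, it then follows from the convexity of $f(z)-z$.

The following lemma is the heart of the reduction. It says that a rate vector with average machine load of order $1/D^2$ already overloads a random machine with only exponentially small, rather than doubly exponentially small, probability.

**Lemma 4.6.** *Suppose that case (ii) holds and that $D$ is sufficiently large in terms of $\delta$. If a rate vector $y$ satisfies $\sum_aw_ay_a\ge8/(\gamma D^2)$, then a random machine $i$ satisfies*

$$\Pr[y(i)>1]\ge\beta:=e^{-4D}(3|\mathcal T|)^{-D}.$$

*Proof.* Suppose that the probability is less than $\beta$. For each copy $x$ of some $P_j$ in the construction, including $P$ itself, let $Y_x$ be the total rate on a random machine of $x$. The recursion selects $x$ with probability at least $(3|\mathcal T|)^{-D}$, independently of the choices within $x$. Therefore

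$$\Pr[Y_x>1]<e^{-4D}\quad\text{for every }x.\tag{3}$$

In particular, $y_a\le1$ for all $a$. Define

$$m_x=\ln\mathbb E\exp\big(D\min\{Y_x,1\}\big)\in[0,D].$$

We first relate $m_x$ to the level below. Let $x$ be a copy of $P_j$ with $j\ge1$. For each $u\in U$, let $x_u=(u,s_u)$ be the copy in the $u$-th sequence of $x$ that meets the support of $y$. If there is none, take $s_u=1$. Let $S$ be the random set of those $u$ for which $x_u$ is selected. Then

$$|S|\le3,\qquad\Pr[u\in S]=\pi_u,\qquad Y_x=\sum_{u\in S}Y_{x_u},$$

where $S$ and the variables $Y_{x_u}$ are mutually independent.

Under the coloring $u\mapsto s_u\bmod3$, the triangle $\tau$ misses a color with probability at least $3\delta$. When $\rho$ is a missing color, $S$ is empty. So $\Pr[S=\emptyset]\ge\delta$.

The sum $\sum_{u\in S}\min\{Y_{x_u},1\}$ never exceeds 3, and it equals $\min\{Y_x,1\}$ when $Y_x\le1$. Put $W=\sum_{u\in S}m_{x_u}$. By independence and (3),

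$$\mathbb Ee^W=\mathbb E\exp\Big(D\sum_{u\in S}\min\{Y_{x_u},1\}\Big)\le e^{m_x}+e^{3D}e^{-4D}\le e^{m_x}(1+e^{-D}).$$

Since $\Pr[W=0]\ge\delta$, the distribution of $W$ is a mixture of the point 0, with weight $\delta$, and a distribution with mean $\mathbb EW/(1-\delta)$. Jensen's inequality gives $\ln\mathbb Ee^W\ge f(\mathbb EW)$. Consequently,

$$m_x\ge f\Big(\sum_{u\in U}\pi_um_{x_u}\Big)-e^{-D}.\tag{4}$$

Next, we average (4) over each level. Start at $P$, and repeatedly move from the current copy $x$ to $x_u$ with probability $\pi_u$. Let $z_j$ be the expected value of $m_x$ at the visited copy of $P_j$. This walk ends at each element $a$ of the support of $y$ with probability $w_a$. Hence

$$z_0=D\sum_aw_ay_a\ge\frac8{\gamma D},\qquad z_D\le D.$$

By (4) and the convexity of $f$, we have $z_j\ge f(z_{j-1})-e^{-D}$. For large $D$, the inequality $e^{-D}\le(\gamma/2)\min\{z^2,z\}$ holds for all $z\ge8/(\gamma D)$. Induction using (2) now gives

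$$z_j\ge z_{j-1}+\frac\gamma2\min\{z_{j-1}^2,z_{j-1}\}.$$

If $z_{j-1}\le1$, this implies $1/z_j\le1/z_{j-1}-\gamma/4$. Since $1/z_0\le\gamma D/8$, some $j<D/2$ has $z_j>1$. From then on, the sequence grows by a factor of at least $1+\gamma/2$ in each step. Thus $z_D\ge(1+\gamma/2)^{D/2}>D$ for large $D$, a contradiction. ∎

We now let $\mathcal M$ consist of the singletons and of

$$\big\lceil(|P|\ln(D^2+1)+3)/\beta\big\rceil$$

independent random machines. Since $|P|=(k|U|)^D$, the template has size $(n_0D)^{O(D)}$.

**Lemma 4.7.** *In case (ii), for sufficiently large $D$, this template is $\lfloor\gamma D^2/9\rfloor$-slow with probability at least $0.95$.*

*Proof.* Consider the rate vectors with entries in $\{0,1/D^2,2/D^2,\dots,1\}$ that satisfy the hypothesis of Lemma 4.6. There are at most $(D^2+1)^{|P|}$ of them. By that lemma and a union bound, with probability at least $1-e^{-3}>0.95$ none of them is feasible.

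Suppose that this event occurs, and that some feasible rate vector has $\sum_aw_ay_a>9/(\gamma D^2)$. Its entries are at most 1, because singletons are machines. Round them down to multiples of $1/D^2$. Feasibility is preserved. The weighted sum drops by at most $1/D^2$, because the support has weight at most 1. This produces one of the excluded vectors, a contradiction. ∎

### 4.3 A template made of chains

For concurrent job shops, we use cliques as machines, as Chekuri and Khanna [5] use them as coordinates in vector scheduling. We amplify the gap by lexicographic powers, following Sandeep [21].

Let $G$ be a graph from Theorem 4.2, with $\eta<1/10$. Its power $G^h$ has vertex set $V(G)^h$. Two sequences are adjacent if their entries in the first coordinate where they differ are adjacent in $G$. In case (i), coloring each coordinate shows that $G^h$ is $K^h$-colorable. In case (ii), induction on $h$ shows that an independent set contains at most a $2^{-th}$ fraction of the vertices. We also need a bound for sets that contain small cliques.

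**Lemma 4.8.** *In case (ii), a set $X\subseteq V(G^h)$ whose largest clique has size $\omega$ contains at most a $2^{(1-t)h}\omega^t$ fraction of the vertices.*

*Proof.* For $h=0$, the graph has one vertex and the claim is clear. For $h\ge1$, split $X$ according to the first coordinate $v$, and let $\omega_v\le\omega$ be the largest clique size in part $v$.

If $v$ and $v'$ are adjacent, then $\omega_v+\omega_{v'}\le\omega$. So the vertices with $\omega_v>\omega/2$ are independent in $G$. The average of $\omega_v^t$ is therefore at most $2^{-t}\omega^t+(\omega/2)^t=2^{1-t}\omega^t$. Apply the induction hypothesis to each part. ∎

Put $q=K^h$ and $r=\lfloor2^{(1-3\eta)h}\rfloor$, with $h$ large enough that $r\ge2$. Let $P$ consist of a chain $(u,1)\prec\dots\prec(u,q)$ for each vertex $u$ of $G^h$. Every element has weight $1/|V(G^h)|$, so that antichains have weight at most 1 and $T=q$. The machines are the singletons and the sets $Q\times\{s\}$, where $Q$ is a clique of size $r$ and $1\le s\le q$.

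**Lemma 4.9.** *This template is fast in case (i), and $\lfloor r/2\rfloor$-slow in case (ii).*

*Proof.* In case (i), take a proper coloring $\chi$ of $G^h$ with colors $1,\dots,q$, and set $\sigma(u,s)=\chi(u)+s$.

In case (ii), note that $\eta t\ge\log_2K\ge1$, and hence $(1-3\eta)(t+1)\le t-1-\eta t$. This gives

$$2^{(1-t)h}r^t\le\frac1{qr}.$$

Let $y$ be a feasible rate vector. For each $s$, the set of vertices $u$ with $y_{(u,s)}>1/r$ contains no clique of size $r$. By Lemma 4.8, the elements with rate above $1/r$ have total weight at most $q\cdot1/(qr)=1/r$, and their rates are at most 1. The rest of the support has weight at most 1 and rates at most $1/r$. Thus $\sum_aw_ay_a\le2/r$. ∎

### 4.4 Operations of different lengths

Feige and Scheideler [7] showed that jobs running at very different frequencies can be prevented from overlapping. Mastrolilli and Svensson [18] combined this idea with graph coloring. We show that it multiplies the gap of any template. Concurrency is what makes this work, because a single stage can be blocked by any one of a large set of machines.

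**Lemma 4.10.** *Given a template $\Gamma$, a graph $F=(U,E)$, and positive integers $D$ and $g$, we can construct an instance and a number $\Theta$ in time polynomial in $|\Gamma|\,|U|\,(Dg)^D$ such that*

*(a) if $\Gamma$ is fast and $F$ is $q$-colorable, then $\mathrm{OPT}\le6q\Theta$;*

*(b) if $\Gamma$ is $g$-slow and all independent sets of $F$ have size at most $|U|/D$, then $\mathrm{OPT}\ge Dg\Theta/8$.*

*The instance is a nested concurrent open shop if $P$ is series-parallel, and a concurrent job shop if $P$ is a disjoint union of chains.*

*Proof.* Set

$$R=Dg,\qquad\ell=8|P|,\qquad Z=|U|\,D\,|P|,\qquad\lambda_j=ZR^{D-j},\qquad\Theta=\ell TZR^D.$$

For each $u\in U$ and $j\in\{1,\dots,D\}$, create a *project* $(u,j)$. It consists of the instance $I(\Gamma,\ell R^j)$ on its own copy of the machines, with every processing time changed to $\lambda_j$. We call these stages and operations *main*.

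Project $(u,j)$ *watches* project $(u',j')$ if $uu'\in E$ and $j'<j$. After each main stage of a project, insert in series a *probe*. This is a stage with one operation of length 1 on every machine of every project that it watches. Empty probes are omitted. The instance is the parallel composition of all projects, and it has the stated size and structure.

First, we show (a). Process the color classes of $F$ one after another. Each class receives $3T$ intervals of length $2\ell ZR^D$, for a total time of $6\Theta$. In each project $(u,j)$ of the current class, element $a$ uses interval $\sigma(a)$. Within this interval, main stages of length $\lambda_j$ alternate with pauses of the same length. Main operations do not conflict, since $\sigma$ is injective on machines.

Give the $Z$ triples $(u,j,a)$ distinct offsets in $\{0,\dots,Z-1\}$, and run each probe at the offset of its triple within its pause. All pauses start at multiples of $Z$, so no two probes overlap in time. Probes use only the machines of other color classes, which process no main operations during this period. The schedule is therefore feasible.

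Now we show (b). Suppose that a schedule has makespan $C<Dg\Theta/8$, and regard all processing intervals as half-open. Fix a project $(u,j)$. Let $\Phi$ be the union of the intervals of the main operations of all projects that it watches. Each of these intervals has length at least $R\lambda_j$. A minimal subfamily with union $\Phi$ covers each point at most twice, and so it has at most $2C/(R\lambda_j)$ members.

Consider one member, the interval of an operation $o$. Two comparable main stages of $(u,j)$ cannot both have an operation that meets this interval. If they did, a probe between them would use the machine of $o$ while $o$ is running. Hence the main stages with an operation meeting this interval have weight at most 1.

It follows that the main stages of $(u,j)$ with an operation meeting $\Phi$ have weight at most

$$\frac{2C}{R\lambda_j}<\frac{\ell R^jT}4.$$

Let $B_{u,j}$ be the set of times at which an operation of one of the remaining main stages is processed. These stages carry more than half of the project's weight. Applying Lemma 4.4(b) with time scaled by $\lambda_j$, we obtain

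$$|B_{u,j}|\ge\lambda_j\cdot\frac{g\ell R^jT}4=\frac{g\Theta}4.\tag{5}$$

By construction, $B_{u,j}$ and $B_{u',j'}$ are disjoint whenever $uu'\in E$ and $j\ne j'$. Fix a point in time. The vertices $u$ for which this point lies in at least two of the sets $B_{u,j}$ therefore form an independent set. So the point lies in at most $|U|+D\cdot|U|/D=2|U|$ of the sets altogether. Summing (5) over all projects gives

$$2|U|\,C\ge|U|\,D\cdot\frac{g\Theta}4,$$

contrary to our assumption on $C$. ∎

### 4.5 Proof of Theorem 4.3

We may assume that $\epsilon<1$. Fix $0<\eta<\epsilon/10$, and take $K$ and $t$ from Theorem 4.2. From a satisfiability instance of size $n$, compute a graph $G'$ by Theorem 4.1 and a graph $G$ by Theorem 4.2. Both graphs are in case (i) if the instance is satisfiable, and both are in case (ii) otherwise. Let $h$ be the smallest multiple of $t$ such that

$$D:=2^h\ge(\log n)^{1/\eta}.$$

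For (a) and (b), let $\Gamma$ be the template of Section 4.2 built from $G'$, and let $g=\lfloor\gamma D^2/9\rfloor$. For (c) and (d), let $\Gamma$ be the template of Section 4.3 built from $G$, and let $g=\lfloor r/2\rfloor=\Omega(D^{1-3\eta})$. By Lemmas 4.5, 4.7 and 4.9, $\Gamma$ is fast in the satisfiable case. Otherwise, it is $g$-slow with probability at least $0.95$.

For (b) and (d), output $I(\Gamma,8|P|)$. By Lemma 4.4, the bounds on the optimal makespan in the two cases differ by a factor of $g/12$.

For (a) and (c), apply Lemma 4.10 with $F=G^{h/t}$. In the satisfiable case, $F$ can be colored with $K^{h/t}\le D^\eta$ colors. Otherwise, its independent sets contain at most a $2^{-h}=1/D$ fraction of the vertices. The two bounds now differ by a factor of at least $gD^{1-\eta}/48$.

Let $\alpha$ be $3,2,2,1$ in parts (a), (b), (c), (d), respectively. In every part, the gap is $\Omega(D^{\alpha-4\eta})$. The size of the instance and the time to construct it are $2^{O(Dh\log n)}$, which is quasi-polynomial in $n$. In particular, $\log N\le D^{1+2\eta}$ for large $n$, and so

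$$(\log N)^{\alpha-\epsilon}\le D^{\alpha+6\eta-\epsilon}=o(D^{\alpha-4\eta}).$$

A randomized quasi-polynomial-time algorithm with guarantee $(\log N)^{\alpha-\epsilon}$ would therefore decide satisfiability with bounded error in quasi-polynomial time. ∎

Two extensions follow under the same assumption. Parts (b) and (d) remain true when preemption is allowed, because Lemma 4.4(b) covers preemptive schedules. Parts (a) and (b) also hold for the sum of weighted completion times: append one unit operation in series, and give it all of the weight.

## 5 Conclusion

We studied concurrent open shops composed in series and in parallel. Assuming that NP has no randomized quasi-polynomial-time algorithms, the best exponent of $\log N$ achievable in randomized quasi-polynomial time is 3 for the makespan, and 2 when processing times are 1. Both lower bounds apply to unique-machine precedence scheduling and to $R\,|\,\mathrm{prec}\,|\,C_{\max}$. For concurrent job shops, the exponents are 2 and 1, and polynomial time suffices. We leave open whether the exponents for nested shops can be attained in polynomial time, and whether the bound $(\log N)^{2-\epsilon}$ holds for classical job shops, where every stage is a single operation.

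## References

[1] É. Bamas, S. Li, L. Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.

[2] N. Bansal, S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. *ICALP*, 2010.

[3] A. Bazzi, A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. *ESA*, 2015. arXiv:1507.01906.

[4] H. L. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing* 27, 1998.

[5] C. Chekuri, S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing* 33, 2004.

[6] S. Davies, J. Kulkarni, T. Rothvoss, S. Sandeep, J. Tarnawski, Y. Zhang. On the hardness of scheduling with non-uniform communication delays. *SODA*, 2022. arXiv:2105.00111.

[7] U. Feige, C. Scheideler. Improved bounds for acyclic job shop scheduling. *Combinatorica* 22, 2002.

[8] N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms* 37, 2000.

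[9] L. A. Goldberg, M. Paterson, A. Srinivasan, E. Sweedyk. Better approximation guarantees for job-shop scheduling. *SIAM Journal on Discrete Mathematics* 14, 2001.

[10] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, J. Xian. On approximating degree-bounded network design problems. *Algorithmica* 84, 2022.

[11] V. Guruswami, X. Ren, S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.

[12] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[13] S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. *FOCS*, 2001.

[14] V. S. A. Kumar, M. V. Marathe, S. Parthasarathy, A. Srinivasan. Scheduling on unrelated machines under tree-like precedence constraints. *Algorithmica* 55, 2009.

[15] J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.

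[16] S. Li, C. Xu, R. Zhang. Polylogarithmic approximations for robust s-t path. *ICALP*, 2024.

[17] M. Mastrolilli, M. Queyranne, A. S. Schulz, O. Svensson, N. A. Uhan. Minimizing the sum of weighted completion times in a concurrent open shop. *Operations Research Letters* 38, 2010.

[18] M. Mastrolilli, O. Svensson. Hardness of approximating flow and job shop scheduling problems. *Journal of the ACM* 58, 2011.

[19] E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4, 1994.

[20] S. Sachdeva, R. Saket. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. *CCC*, 2013.

[21] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. *FOCS*, 2021.

[22] D. B. Shmoys, C. Stein, J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM Journal on Computing* 23, 1994.
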